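# Short Proofs for the Discretization and Soundness of Asynchronous Hybrid Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cousot proved that sampling turns an asynchronous hybrid simulation into a discrete simulation, provided that modes change at sampling times and that certain compatibility conditions hold. We replace his nested case analysis by one choice of a configuration followed by three implications. The argument does not use the hypothesis that the relation is a hybrid simulation, so the theorem obtained is stronger. Like the original proof, it reads the compatibility conditions on closed time intervals. We show that the statement is false on half-open ones. We also give a short proof of Cousot's soundness theorem, by which a hybrid simulation satisfying initialization and blocking hypotheses matches each concrete trajectory with an abstract one.

## 1 Introduction

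A simulation [5] reduces the comparison of two systems to the comparison of single steps. For hybrid systems, a step has a duration, and the two systems need not change mode at the same times. Cousot [1] defined asynchronous hybrid simulations for this situation and justified the definition by two theorems. The soundness theorem [1, Theorem 4] derives a correspondence between trajectories. The discretization theorem [1, Theorem 7], in which that paper culminates, gives conditions under which sampling yields a simulation in Milner's sense.

Both proofs enumerate the relative positions of concrete and abstract time intervals. The soundness proof has three terminal and six inductive cases. The discretization proof has nine cases, six of which are split further. We know of no other proof of either theorem.

We aim to remove these enumerations. We use one notion, the *continuation* of a configuration at a given time, which is the configuration in force at that time, whether or not the mode has just changed. For discretization, we track only the property that two configurations have related states *at some time*. This property survives when the concrete side passes to its continuation, and again when the abstract side does. The two sides can thus be moved separately, and their cases do not multiply. For soundness, we repeatedly pass to the continuations at the next mode change of either side.

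Both theorems are obtained at full strength, and no result of [1] is used. The discretization theorem depends on a convention about endpoints. We adopt the one used in its original proof, and we also settle what happens under the other one.

Section 2 recalls hybrid transition systems and defines continuations. Section 3 treats soundness, section 4 treats discretization, and section 5 concludes. Appendices A and B contain the proofs.

## 2 Hybrid transition systems

Apart from continuations, the notions of this section come from [1, sections 3 and 4].

**Configurations.** Fix a minimal duration $\zeta>0$. A *configuration* $c$ consists of a flow $t\mapsto c(t)$, which is a partial map from $\mathbb R_{\geqslant0}$ to a set $\mathsf S$ of states, and of an interval $\mathsf{dom}(c)$ on which the flow is defined. This interval is $[\mathsf b(c),\mathsf e(c)[$ or $[\mathsf b(c),\mathsf e(c)]$, where $\mathsf b(c)\in\mathbb R_{\geqslant0}$ and $\mathsf b(c)+\zeta\leqslant\mathsf e(c)\leqslant\infty$. Its closure is $\mathsf{cl}(c)\triangleq[\mathsf b(c),\mathsf e(c)]$. Intervals never contain $\infty$.

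**Transitions.** A *hybrid transition system* $\langle\mathsf C,\mathsf C^0,\tau\rangle$ has a set $\mathsf C$ of configurations, initial configurations $\mathsf C^0\subseteq\mathsf C$, and a transition relation $\tau$ on $\mathsf C$, written $c\to c'$. A configuration is *final* if it has no successor. It is *entered* if it is initial or has a predecessor. One requires

$$
\begin{aligned}
&c\in\mathsf C^0\Longrightarrow\mathsf b(c)=0,\qquad c\to c'\Longrightarrow\mathsf e(c)=\mathsf b(c'),\\
&\mathsf{dom}(c)=\mathsf{cl}(c)\text{ if }c\text{ is final},\qquad\mathsf{dom}(c)=[\mathsf b(c),\mathsf e(c)[\ \text{ otherwise.}
\end{aligned}\tag{1}
$$

**Trajectories.** The semantics $[\![\tau]\!]$ is the set of maximal paths $\sigma=\sigma_0\to\sigma_1\to\cdots$, finite or infinite, with $\sigma_0\in\mathsf C^0$. The domains of the $\sigma_j$ partition an interval $[0,\|\sigma\|]$, and $\|\sigma\|\leqslant\infty$ is the duration of $\sigma$. We put $\sigma(t)\triangleq\sigma_j(t)$ for $t\in\mathsf{dom}(\sigma_j)$.

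**Continuations.** We say that $d$ is a *continuation of $c$ at time $u$* when

$$
c\rhd_u d\ \triangleq\ u\in\mathsf{cl}(c)\cap\mathsf{dom}(d)\ \wedge\ (d=c\ \vee\ c\to d).\tag{2}
$$

Let $u\in\mathsf{cl}(c)$. By (1), if $u\in\mathsf{dom}(c)$ then the only continuation is $c$. Otherwise $u=\mathsf e(c)$, the configuration $c$ is not final, and its continuations are its successors. Hence a continuation exists at every $u\in\mathsf{cl}(c)$.

**Relations.** From now on we fix a concrete system $\langle\mathsf C,\mathsf C^0,\tau\rangle$ on states $\mathsf S$, an abstract system $\langle\overline{\mathsf C},\overline{\mathsf C}{}^0,\bar\tau\rangle$ on states $\overline{\mathsf S}$, and a relation $r(t)\subseteq\mathsf S\times\overline{\mathsf S}$ for each time $t$. Barred letters denote abstract objects. The extension of $r$ to configurations is

$$
\gamma(r)\triangleq\{\langle c,\bar c\rangle\mid\mathsf{dom}(c)\cap\mathsf{dom}(\bar c)\neq\emptyset\ \wedge\ \forall t\in\mathsf{dom}(c)\cap\mathsf{dom}(\bar c)\,.\,\langle c(t),\bar c(t)\rangle\in r(t)\}.\tag{3}
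$$

## 3 Asynchronous hybrid simulations

Building an abstract run step by step along a concrete one is the standard way to prove a simulation sound. See Lynch and Vaandrager [3,4] for untimed and timed systems. Other frameworks relate systems over different time scales [2,6]. Our proof, like that of [1], follows the standard plan. It is organized as the familiar merge of two sorted lists, in which the side that ends first advances.

**Definition.** Let $c\,;c'$ be the function of time that equals $c$ on $\mathsf{dom}(c)$ and $c'$ on $\mathsf{dom}(c')$. The symbol $\varepsilon$ stands for making no move, so $\bar c\,;\varepsilon$ is $\bar c$ on $\mathsf{dom}(\bar c)$. We call $\gamma(r)$ a *hybrid simulation* if, whenever $\langle c,\bar c\rangle\in\gamma(r)$ and $c\to c'$, there is $\bar c'$ such that

$$
\begin{aligned}
&\bar c\to\bar c'\ \vee\ (\bar c'=\varepsilon\wedge\mathsf e(c')\leqslant\mathsf e(\bar c)),\quad\text{and}\\
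&\langle(c\,;c')(t),(\bar c\,;\bar c')(t)\rangle\in r(t)\ \text{ for all }t\in W\text{ at which both are defined.}
\end{aligned}\tag{4}
$$

Here $W\triangleq[\min(\mathsf b(c'),\mathsf b(\bar c')),\ \min(\mathsf e(c'),\mathsf e(\bar c'))]$, and $\varepsilon$ is ignored in both minima.

This is [1, (51)] for $R=\gamma(r)$, with the time slices unfolded and the instances $c'=\varepsilon$ omitted. Every simulation $\gamma(r)$ in the sense of [1] therefore satisfies (4). Ignoring $\varepsilon$ in the minima is what the proofs of [1] do. A literal use of its convention $\mathsf e(\varepsilon)=-\infty$ would only forbid the alternative $\bar c'=\varepsilon$, so that reading is covered as well.

**Soundness.** A simulation lets us advance a related pair to its next mode change.

**Lemma 1.** *Let $\gamma(r)$ be a hybrid simulation, $\langle c,\bar c\rangle\in\gamma(r)$, $c\to c'$, and $u=\min(\mathsf e(c),\mathsf e(\bar c))$. There is a pair $\langle d,\bar d\rangle\in\gamma(r)$, different from $\langle c,\bar c\rangle$, such that $d\in\{c,c'\}$, $c\rhd_u d$, and $\bar c\rhd_u\bar d$.*

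The initialization and blocking hypotheses [1, (56) and (57)] are

$$\forall c\in\mathsf C^0\,.\,\exists\bar c\in\overline{\mathsf C}{}^0\,.\,\langle c,\bar c\rangle\in\gamma(r),\tag{5}$$

$$\forall\langle c,\bar c\rangle\in\gamma(r)\,.\ c\text{ final}\Longrightarrow\bar c\text{ final}.\tag{6}$$

**Theorem 1.** *Let $\gamma(r)$ be a hybrid simulation satisfying (5). For every $\sigma\in[\![\tau]\!]$ there is $\bar\sigma\in[\![\bar\tau]\!]$ such that*

*(i) each configuration of $\sigma$ is related by $\gamma(r)$ to a configuration of $\bar\sigma$;*

*(ii) if (6) holds or $\sigma$ has infinitely many configurations, then $\langle\sigma(t),\bar\sigma(t)\rangle\in r(t)$ for all $t\in[0,\min(\|\sigma\|,\|\bar\sigma\|)]$.*

This contains [1, Theorem 4]. The first conclusion of that theorem is (i), restricted to the configurations that end by time $\|\bar\sigma\|$. Its second conclusion is (ii) under (6), without the right endpoint. The formulation by configurations [1, (35)] also follows: an abstract configuration that ends by time $\|\sigma\|$ begins inside some configuration of $\sigma$, and (ii) relates the two.

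## 4 Discretization by sampling

Discretizations of hybrid systems are often justified by approximate bisimulations, as in [7]. Here, as in [1], flows are sampled exactly, and the question is whether the sampled relation is a simulation.

**Sampled systems.** Fix $\delta>0$. As in [1, (63)], assume that

$$\mathsf b(c),\ \mathsf e(c)\in\delta\mathbb N\quad\text{for every configuration }c\text{ of either system.}\tag{7}$$

A discrete state is a state paired with the rank of its sampling time. The sampled relation and the sampled transitions are

$$\alpha_\delta(r)\triangleq\{\langle\langle s,n\rangle,\langle\bar s,n\rangle\rangle\mid\langle s,\bar s\rangle\in r(n\delta)\},\tag{8}$$

$$
\begin{aligned}
\alpha_\delta(\tau)\triangleq\{\langle\langle c(t),n\rangle,\langle d(u),n+1\rangle\rangle\mid{}&\mathsf b(c)\leqslant t=n\delta\ \wedge\ u=t+\delta\ \wedge\\
&c\rhd_u d\ \wedge\ (c\text{ entered}\vee u=\mathsf e(c))\},
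\end{aligned}\tag{9}
$$

and likewise for $\bar\tau$. Definition (9) is [1, (66)], whose three clauses are the three ways in which $c\rhd_u d$ can hold:

- $u<\mathsf e(c)$ and $d=c$;
- $u=\mathsf e(c)$ and $c\to d$;
- $u=\mathsf e(c)$ and $d=c$ is final.

In the last two, $\mathsf b(c)\leqslant t$ is automatic by (7).

**Compatibility conditions.** Two configurations are *in contact*, written $c\sim\bar c$, if their states are related at some time:

$$
c\sim_t\bar c\ \triangleq\ t\in\mathsf{cl}(c)\cap\mathsf{cl}(\bar c)\wedge\langle c(t),\bar c(t)\rangle\in r(t),\qquad c\sim\bar c\ \triangleq\ \exists t\,.\,c\sim_t\bar c.\tag{10}
$$

The following are the conditions [1, (69), (70), (71)], in that order. They are required for all $c\in\mathsf C$, $\bar c\in\overline{\mathsf C}$, $\bar s\in\overline{\mathsf S}$, and $t\in\delta\mathbb N$. First, related abstract states lie on configurations:

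$$
t\in\mathsf{cl}(c)\wedge\langle c(t),\bar s\rangle\in r(t)\ \Longrightarrow\ \exists\bar a\in\overline{\mathsf C}\,.\ \bar a\text{ entered}\wedge t\in\mathsf{cl}(\bar a)\wedge\bar a(t)=\bar s.\tag{11}
$$

Second, there is the non-blocking condition:

$$c\sim\bar c\ \wedge\ \bar c\text{ final}\ \Longrightarrow\ \mathsf e(\bar c)=\mathsf e(c).\tag{12}$$

Third, whenever $c\sim\bar c$:

$$
\begin{array}{ll}
\text{if }t\in(\mathsf{cl}(c)\cap\mathsf{cl}(\bar c))\setminus\{\mathsf e(c),\mathsf e(\bar c)\}\text{ then }c\sim_t\bar c&\text{(a)}\\[3pt]
\text{if }t=\mathsf e(c)\in\mathsf{cl}(\bar c)\text{ then}&\text{(b)}\\
\qquad c\to c'\Longrightarrow c'\sim_t\bar c&\text{(b.1)}\\
\qquad c\text{ not final}\wedge c\sim_t\bar c\Longrightarrow\exists c'\,.\,c\to c'\wedge c'(t)=c(t)&\text{(b.2)}\\
\qquad c\text{ final}\Longrightarrow c\sim_t\bar c&\text{(b.3)}\\[3pt]
\text{if }t=\mathsf e(\bar c)\in\mathsf{cl}(c)\text{ then}&\text{(c)}\\
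\qquad\bar c\to\bar c'\Longrightarrow c\sim_t\bar c'&\text{(c.1)}\\
\qquad\bar c\text{ not final}\wedge c\sim_t\bar c\Longrightarrow\exists\bar c'\,.\,\bar c\to\bar c'\wedge\bar c'(t)=\bar c(t)&\text{(c.2)}\\
\qquad\bar c\text{ final}\Longrightarrow c\sim_t\bar c&\text{(c.3)}
\end{array}\tag{13}
$$

Clauses (b.2) and (c.2) are the contrapositives of those in [1], with the premise "not final" added. This only weakens the hypothesis, and it keeps these clauses from contradicting (b.3) and (c.3). The remaining condition [1, (68)] asks that a partial $r$ be defined at the sampling times. That case is covered by taking $r(t)=\emptyset$ wherever $r$ is undefined.

**The discretization theorem.** Relations are composed from left to right.

**Theorem 2.** *If (7), (11), (12), and (13) hold, then $\alpha_\delta(r)$ is a discrete simulation:*

$$\alpha_\delta(r)^{-1}\circ\alpha_\delta(\tau)\ \subseteq\ \alpha_\delta(\bar\tau)\circ\alpha_\delta(r)^{-1}.\tag{14}$$

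*Clause (13.b.2) may be omitted from the hypotheses.*

Theorem 7 of [1] has the same conclusion and assumes in addition that $\gamma(r)$ is a hybrid simulation. That assumption does not follow from the others.

*Example 1 (no hybrid simulation).* Let $\delta=\zeta=1$. Let each system have a single state and consist of one chain, $c_0\to c_1\to\cdots$ and $\bar c_0\to\bar c_1\to\cdots$ respectively. The flows are constant, $c_0$ and $\bar c_0$ are initial, and $\mathsf{dom}(c_k)=\mathsf{dom}(\bar c_k)=[k,k+1[$. Let $r(t)$ relate the two states exactly when $t\in[0,1]\cup\mathbb N$. No configuration is final and the states are related at all sampling times, so (7) and (11)–(13) hold. But $\langle c_0,\bar c_0\rangle\in\gamma(r)$, and (4) fails for $c_0\to c_1$ at time $3/2$. □

**Endpoints.** Where (10)–(13) have $\mathsf{cl}$, the text of [1] has $\mathsf{dom}$, which its section 3 makes half-open for non-final configurations. Its treatment of discretization, however, includes the right endpoint:

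- Its example 9 gives a non-final configuration the interval $[0,2\delta]$.
- Its clauses (71.b.2) and (71.c.2) compare the state at that endpoint with the first state of a successor.
- Its proof of Theorem 7 considers $\mathsf e(\bar c)\in\mathsf{dom}(\bar c)$ for non-final $\bar c$ (case 1(c)i), and applies (71.b.1) to non-final configurations that end together (case 2(b)i).

We have followed this usage. Call the *half-open reading* the result of replacing $\mathsf{cl}$ by $\mathsf{dom}$ in (10)–(13). Under that reading the statement is false, even for hybrid simulations.

*Example 2 (failure on half-open intervals).* Take the systems of example 1, with the states related at time $0$ only. Then $\gamma(r)$ is empty, so it is a hybrid simulation. In the half-open reading, only $c_0$ and $\bar c_0$ are in contact. Conditions (11), (12), and (13.a) hold, and (13.b) and (13.c) are vacuous because $1\notin[0,1[$. Yet the concrete step from rank $0$ to rank $1$ cannot be matched, since $r(1)=\emptyset$. □

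Simultaneous mode changes are the only obstacle.

**Proposition 1.** *Assume (7) and the half-open reading of (11)–(13). Assume also that $\gamma(r)$ is a hybrid simulation, and that it contains every pair of non-final configurations that are in contact and end at the same time. Then (14) holds.*

## 5 Conclusion

Both theorems come from moving a pair of configurations to their continuations, at the next mode change for soundness and at the next sampling time for discretization. The two proofs rest on different hypotheses. Soundness uses the hybrid simulation. Discretization, when modes change at sampling times and the compatibility conditions are read on closed intervals, follows from those conditions alone. A proof that $\gamma(r)$ is a simulation in continuous time is then not needed to obtain a simulation between the sampled systems.

## A Proofs for Section 3 (Asynchronous hybrid simulations)

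*Proof of lemma 1.* Since $c$ and $\bar c$ overlap, $u\in\mathsf{cl}(c)\cap\mathsf{cl}(\bar c)$. Take $\bar c'$ from (4). If $\bar c\to\bar c'$ then $u=\min(\mathsf b(c'),\mathsf b(\bar c'))$. If $\bar c'=\varepsilon$ then $\mathsf b(c')<\mathsf e(c')\leqslant\mathsf e(\bar c)$, so $u=\mathsf b(c')<\mathsf e(\bar c)$. Either way, $c\,;c'$ and $\bar c\,;\bar c'$ are both defined at $u$, and $W$ runs from $u$ to the earlier of their ends.

Let $d\in\{c,c'\}$ and $\bar d\in\{\bar c,\bar c'\}$ be the configurations whose domains contain $u$. They are continuations at $u$. At least one is a successor beginning at $u$, so $\langle d,\bar d\rangle\neq\langle c,\bar c\rangle$ and $u\in\mathsf{dom}(d)\cap\mathsf{dom}(\bar d)\subseteq W$. By (4), $\langle d,\bar d\rangle\in\gamma(r)$. □

*Proof of theorem 1.* Let $c_0=\sigma_0$ and take $\bar c_0$ from (5). As long as $c_n$ is not final, apply lemma 1 to $\langle c_n,\bar c_n\rangle$ and the successor of $c_n$ in $\sigma$, obtaining $\langle c_{n+1},\bar c_{n+1}\rangle\in\gamma(r)$. With repetitions deleted, the $c_n$ form a prefix of $\sigma$, and the $\bar c_n$ form a path from an initial configuration. Extend this path to a maximal one $\bar\sigma\in[\![\bar\tau]\!]$.

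By (3), the states of $\sigma$ and $\bar\sigma$ are related on each interval $J_n\triangleq\mathsf{dom}(c_n)\cap\mathsf{dom}(\bar c_n)$. We have $0\in J_0$, and $J_{n+1}$ contains the right end of $J_n$ by (2). So $J\triangleq\bigcup_nJ_n$ is an interval containing $0$.

- If the construction never stops, one side advances infinitely often, each time by at least $\zeta$. Hence $J=\mathbb R_{\geqslant0}$, which gives (ii). It also shows that the $c_n$ exhaust $\sigma$, which gives (i).
- If it stops at $N$, then $c_N$ is the last configuration of $\sigma$, which gives (i). Under (6), $\bar c_N$ is final too. Both domains are then closed, so $J=[0,\min(\|\sigma\|,\|\bar\sigma\|)]$, which gives (ii). □

## B Proofs for Section 4 (Discretization by sampling)

*Proof of theorem 2.* Let $t=n\delta$ and $u=t+\delta$. By (9), a concrete step goes from $\langle c(t),n\rangle$ to $\langle d(u),n+1\rangle$, where $c\rhd_u d$ and $\mathsf b(c)\leqslant t<u\leqslant\mathsf e(c)$. Given $\langle c(t),\bar s\rangle\in r(t)$, we must match this step from $\langle\bar s,n\rangle$.

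By (11) there is an entered $\bar c$ with $\bar c(t)=\bar s$ and $c\sim_t\bar c$. We may assume $t<\mathsf e(\bar c)$. Indeed, if $\mathsf e(\bar c)=t<\mathsf e(c)$, then $\bar c$ is not final by (12), and (13.c.2) lets us replace it by a successor with the same state at $t$.

By (7), $u\in\mathsf{cl}(\bar c)$. Choose any $\bar d$ with $\bar c\rhd_u\bar d$. By (9) there is an abstract step from $\langle\bar s,n\rangle$ to $\langle\bar d(u),n+1\rangle$. Moreover,

$$
\begin{array}{cll}
&c\sim\bar c\\[2pt]
\Longrightarrow&d\sim\bar c&\wr\,d=c,\text{ or else }c\to d\text{ and (13.b.1) applies at }u=\mathsf e(c)\in\mathsf{cl}(\bar c)\,\wr\\[2pt]
\Longrightarrow&d\sim\bar d&\wr\,\bar d=\bar c,\text{ or else }\bar c\to\bar d\text{ and (13.c.1) applies at }u=\mathsf e(\bar c)\in\mathsf{cl}(d)\,\wr\\[2pt]
\Longrightarrow&d\sim_u\bar d&\wr\,u\in\mathsf{dom}(d)\cap\mathsf{dom}(\bar d),\text{ so if either ends at }u\text{ it is final by (1);}\\
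&&\ \ \text{hence (13.a), (13.b.3), or (13.c.3) applies at }u\,\wr
\end{array}
$$

where each step applies (13) to the pair on the preceding line. So $\langle d(u),\bar d(u)\rangle\in r(u)$, and the targets of the two steps are related by (8). □

*Proof of proposition 1.* Take $t$, $u$, $c$, $d$, and $\bar s$ as above, and $\bar c$ from (11). Now $t\in\mathsf{dom}(\bar c)$, so $t=\mathsf e(\bar c)$ would make $\bar c$ final, contrary to (12). Hence $u\in\mathsf{cl}(\bar c)$, and every continuation $\bar d$ of $\bar c$ at $u$ gives an abstract step.

If $u\in\mathsf{dom}(c)\cup\mathsf{dom}(\bar c)$, the three implications remain valid. The first uses (13.b.1) only when $u\notin\mathsf{dom}(c)$, in which case $u\in\mathsf{dom}(\bar c)$. The other two need only $u\in\mathsf{dom}(d)\cap\mathsf{dom}(\bar d)$.

Otherwise $c$ and $\bar c$ are non-final, in contact, and both end at $u$. So $\langle c,\bar c\rangle\in\gamma(r)$ and $c\to d$. Since $u\notin\mathsf{dom}(c)$, lemma 1 with $c'=d$ gives $\bar d$ such that $\bar c\rhd_u\bar d$ and $\langle d,\bar d\rangle\in\gamma(r)$. By (3), $\langle d(u),\bar d(u)\rangle\in r(u)$. □
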